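# SEMI-MARKOV CONTROL MODELS WITH THE SAME AVERAGE COSTS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Schweitzer's data transformation alters a semi-Markov control model without altering the average cost of any stationary policy, whatever the cost rate. We ask which other changes of the transition law and the holding times do the same. The given model has a Borel state space, satisfies standard compactness and continuity conditions, and is geometrically ergodic in a weighted norm, uniformly over stationary policies. Its transition law has a σ-finite majorant, which is automatic for countable state spaces. The new mean holding times are bounded, and are at least a constant divided by the weight. We show that (i) every such change composes the generator with a signed kernel, absolutely continuous with respect to a kernel $R$ for which all the stationary laws are subinvariant, and (ii) unless these laws are concentrated on two points, Schweitzer's transformation is the only one exactly when every such $R$ is diagonal. For finite state spaces we compute the dimension of the family of transformations and give generators for it. The examples include a replacement model.

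*Mathematics Subject Classification*: 90C40, 93E20.

*Key words and phrases*: semi-Markov control models, average cost, data transformation, rigidity, subinvariant kernels.

## 1. Introduction

The subject of this paper is an inverse problem for semi-Markov control models (SMCMs) under the average cost criterion. Schweitzer's data transformation [11] replaces an SMCM by a Markov control model in which each stationary policy keeps its average cost. It was used for countable state spaces in [3, 4], and for Borel spaces with unbounded costs by Luque-Vásquez and Hernández-Lerma [9], where the invariance of the average costs is equation (19). It works because it multiplies the generator $L=(Q-I)/\tau$ by a constant. We ask whether this is the only way to obtain that invariance. Equivalently, do the stationary laws $p_f$ of the stationary policies $f$ determine the generator, up to the unit of time?

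Our main result, Theorem 3.5, answers this for models that are uniformly geometrically ergodic and have a majorized transition law (Assumptions 3.1–3.3). The competing models are subject to the bound (1) on their holding times. The answer is governed by the kernels $R$ such that $p_fR\le p_f$ for every $f$.

On a countable state space the criterion is simple. Write $x\preceq y$ if $p_f(x)$ is at most a constant times $p_f(y)$, for all $f$. If at least three states are recurrent under some policy, then Schweitzer's transformation is the only one if and only if no two distinct such states are comparable (Corollary 3.6).

The relation to earlier work is as follows.

(a) The transformations we know of are individual constructions. Besides [11], there is that of Akian and Gaubert [1], extended by Feinberg and Huang [5] and related to the Hoffman–Veinott similarity transformation [12]. It passes to a discounted problem through the substitution $h=w\,(u-u(y))$, where $y$ is a state reached under every policy. Theorem 3.7 is a converse for finite state spaces: this substitution, allowed at any state, generates all transformations. That statement is modelled on Whitney's description of the graphs that have the same cycles [13].

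(b) The closest inverse results concern finite discounted models. Batra [2] studies which transition kernels have the same optimal actions for all rewards, and Liu and Li [8] relate models through linear maps of their occupancy measures. For finite models, the existence of *some* matrix $S$ such that the new generator is $LS$ is linear algebra in the same spirit, and we do not claim it as new. Our contribution is to determine which $S$ occur, to characterize when only scalars occur, and to do both on Borel spaces.

(c) When $Q$ has zeros, $LS$ need not be a generator even if $S$ is close to the identity. We restore positivity by solving an optimality inequality whose cost takes values in a space of measures (Lemma 5.1). The scalar step is the usual vanishing-discount argument, as in [7, Chapter 10]. The opposite direction rests on a weak-type inequality that is uniform in the policy (Lemma 4.3).

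We do not know whether the majorization in Assumption 3.3 can be dropped.

Section 2 defines equivalent models, and Section 3 contains the hypotheses and the results. Section 4 collects estimates. Section 5 constructs equivalent models from a subinvariant kernel. The proofs are completed in Section 6, and Section 7 gives examples.

*Terminology and notation.* Sets and functions are Borel measurable. A *kernel* $R$ on $X$ assigns measurably to each $x$ a finite measure $R(x,\cdot)$. For a *signed kernel* $S$, the total variation measure of $S(x,\cdot)$ is $|S|(x,\cdot)$. We write
$$Ru(x)=\int u(y)R(x,dy),\qquad \mu(u)=\int u\,d\mu,\qquad \mu R=\int R(x,\cdot)\,\mu(dx),$$
and products of kernels are compositions. The identity kernel is $I$, and $\theta I$ is the kernel $\theta(x)\delta_x$. The measure with $\mu$-density $u$ is $u\cdot\mu$. "Probability measure" is abbreviated p.m.

## 2. Equivalent semi-Markov control models

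Fix Borel spaces $X$ and $A$, and control sets $A(x)\subset A$ such that $\mathbf K:=\{(x,a):a\in A(x)\}$ is Borel. The set $\mathbf F$ of *stationary policies* consists of the measurable maps $f$ with $f(x)\in A(x)$, and is assumed nonempty. A subscript $f$ means that $a=f(x)$ has been substituted.

Fix also a weight $v:X\to[1,\infty)$. Let $L_v^\infty$ be the space of functions with $\|u\|_v:=\sup|u|/v<\infty$.

Average costs depend on the sojourn times only through their means, so we keep only these.

**DEFINITION 2.1.** A *model* is a pair $\mathcal M=(Q,\tau)$, where the transition law $Q$ is a stochastic kernel on $X$ given $\mathbf K$, and the mean holding time $\tau$ satisfies
$$m_0/v(x)\le\tau(x,a)\le M_0\qquad\forall (x,a)\in\mathbf K\tag{1}$$
for some positive constants, which may depend on the model. Its *generator* is
$$Lu(x,a):=\frac{Qu(x,a)-u(x)}{\tau(x,a)}.$$

If $c(x,a)$ is the cost per unit time, then the cost per stage is $\tau c$. When $Q_f$ has a unique invariant p.m. $q_f$, the *stationary law* and the *average cost* of $f$ are
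$$p_f:=\frac{\tau_f\cdot q_f}{q_f(\tau_f)},\qquad J_f(c):=\frac{q_f(\tau_fc_f)}{q_f(\tau_f)}=p_f(c_f).\tag{2}$$
Under Assumptions 3.1 and 3.2 below, $J_f(c)$ is the ratio-average cost from every initial state; compare [9, (8)].

**DEFINITION 2.2.** Models $\mathcal M$ and $\mathcal M'=(Q',\tau')$ are *equivalent* if, for every $f\in\mathbf F$, each of $Q_f$ and $Q'_f$ has a unique invariant p.m., and $J'_f(c)=J_f(c)$ for all bounded $c$. The last condition says that $p'_f=p_f$.

**REMARK 2.3.** For a constant $\kappa$, the relation $L'=\kappa L$ reads
$$Q'(\cdot\,|x,a)=\frac{\kappa\tau'(x,a)}{\tau(x,a)}\,Q(\cdot\,|x,a)+\Big(1-\frac{\kappa\tau'(x,a)}{\tau(x,a)}\Big)\delta_x .$$
For $\tau'\equiv1$ this is Schweitzer's transformation [9, Definition 5.1]. We use the same name for any $\tau'$.

## 3. The hypotheses and main results

The following conditions concern $\mathcal M$ only. None of them is required of the models compared with it.

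**ASSUMPTION 3.1.** (a) Each $A(x)$ is compact.

(b) $Qu(x,\cdot)$ is continuous on $A(x)$ for each $x$, whenever $u$ is bounded or $u=v$.

(c) $m\le\tau\le M$ on $\mathbf K$, for positive constants $m$ and $M$.

**ASSUMPTION 3.2.** There are constants $b,k>0$ and $\alpha,\eta\in(0,1)$ such that:

(a) $Qv(x,a)\le\alpha v(x)+b$ on $\mathbf K$.

(b) For each $f\in\mathbf F$ there is a p.m. $q_f$ with
$$|Q_f^nu-q_f(u)|\le k\eta^n\|u\|_v\,v\qquad\forall u\in L_v^\infty,\ n\ge0.\tag{3}$$

Thus $q_f$ is the only invariant p.m. of $Q_f$, and
$$q_f(v)\le b_1:=\frac b{1-\alpha},\qquad \frac mM\,q_f\le p_f\le\frac Mm\,q_f.\tag{4}$$
Assumptions 3.1 and 3.2 are the standard setting of [7, Chapter 10]. They follow from the hypotheses of [9]; see Lemma 4.2 and the proof of Lemma 4.3(c) there.

**ASSUMPTION 3.3.** There is a σ-finite measure $\Lambda$ with $Q(\cdot\,|x,a)\le v(x)\Lambda$ on $\mathbf K$.

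This holds if $X$ is countable, or if $Q$ has a bounded density. It gives $q_f\ll\Lambda$ for all $f$. By the Halmos–Savage lemma [6], a dominated family of p.m.'s has a countable subfamily with the same null sets. Hence we can fix $f_1,f_2,\ldots\in\mathbf F$ such that
$$q_f\ll\lambda:=\sum_{i\ge1}2^{-i}q_{f_i}\qquad\forall f\in\mathbf F.$$

Average costs do not see what happens on null sets. For signed kernels on $X$ given $\mathbf K$, we therefore write $L'\doteq L''$ if, for every $f$, we have $L'_f(x,\cdot)=L''_f(x,\cdot)$ for $q_f$-a.e. $x$. A signed kernel $S$ on $X$ is *integrable* if $q_f|S|(X)<\infty$ for all $f$. In that case $L_fS(x,\cdot)$ is a finite signed measure for $q_f$-a.e. $x$.

**DEFINITION 3.4.** The model $\mathcal M$ is *rigid* if every equivalent model satisfies $L'\doteq\kappa L$ for some constant $\kappa$. A kernel $R$ on $X$ is

- *subinvariant* if $p_fR\le p_f$ for all $f\in\mathbf F$;
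- *diagonal* if $R(x,X\setminus\{x\})=0$ for $\lambda$-a.e. $x$;
- *local* if $R1$ is bounded and $R(x,B)=1_Y(x)R(x,B\cap Y)$ for some set $Y$ with $\Lambda(Y)<\infty$ and $\sup_Yv<\infty$.

Every subinvariant kernel is an increasing limit of local subinvariant kernels.

**THEOREM 3.5.** *Let $\mathcal M$ satisfy Assumptions 3.1–3.3.*

(a) *A model $\mathcal M'$ is equivalent to $\mathcal M$ if and only if each $Q'_f$ has at most one invariant p.m. and $L'\doteq LS$ for an integrable signed kernel $S$. In that case one can choose $S$, and a subinvariant kernel $R$, so that $S(x,\cdot)\ll R(x,\cdot)$ for all $x$.*

(b) *Conversely, for every local subinvariant kernel $R$ there are two models equivalent to $\mathcal M$ whose generators satisfy*
$$L^{(1)}-L^{(0)}=L\,(R-(R1)I)\quad\text{on }\mathbf K.\tag{5}$$

(c) *Suppose that $\lambda$ is not concentrated on a set of at most two points. Then $\mathcal M$ is rigid if and only if every subinvariant kernel is diagonal.*

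For countable $X$, let $X_0$ be the set of states $x$ with $p_f(x)>0$ for some $f$. Write $x\preceq y$ if there is a constant $C$ such that $p_f(x)\le Cp_f(y)$ for all $f\in\mathbf F$.

**COROLLARY 3.6.** *Let $X$ be countable, and let Assumptions 3.1 and 3.2 hold. Every model equivalent to $\mathcal M$ satisfies $L'=LS$ at all $(x,a)$ with $x\in X_0$, for a matrix $S$ such that $S(x,y)=0$ unless $x\preceq y$. If $X_0$ has at least three points, then $\mathcal M$ is rigid if and only if $x\preceq y$ holds for no two distinct $x,y\in X_0$.*

An *elementary transformation* replaces a generator $L$ by a generator of the form
$$L'u=L\big(w\,(u-u(y))\big),$$
where $y\in X$ and $w:X\to(0,\infty)$. A constant $w$ gives Schweitzer's transformation.

**THEOREM 3.7.** *Let Assumptions 3.1 and 3.2 hold, and let $X=X_0$ have $n$ points, $2\le n<\infty$. Let $n_1$ be the number of ordered pairs $x\ne y$ with $x\preceq y$, and $n_2$ the number of states $y$ with $\inf_fp_f(y)>0$.*

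(a) *The generators of the models equivalent to $\mathcal M$ span a linear space of dimension $1+n_1-n_2$.*

(b) *Each of them is obtained from $L$ by at most $2n$ elementary transformations, and all the intermediate models can be taken equivalent to $\mathcal M$.*

**REMARK 3.8.** Preserving only the optimal costs gives nothing more. Suppose that $\mathcal M$ and $\mathcal M'$ both satisfy Assumptions 3.1(c) and 3.2, and that $\inf_gJ_g(c)=\inf_gJ'_g(c)$ whenever $c/v$ is bounded and $c$ is lower semicontinuous in $a$. Then the models are equivalent.

Indeed, fix $f$ and a bounded function $c$ of $x$. By (3), some $h\in L_v^\infty$ solves $c+L_fh=J_f(c)$. For large $t$, the cost $\tilde c:=c+tv1_{\{a\ne f(x)\}}$ satisfies $\tilde c+Lh\ge J_f(c)$ on $\mathbf K$. Hence $\inf_gJ_g(\tilde c)=J_f(c)$. The same argument applies to $\mathcal M'$.

Assumptions 3.1–3.3 are in force in Sections 4–6. We put $\Delta:=Q-I=\tau L$.

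## 4. Preliminary results

Part (a) of the first lemma uses the fact that two policies can be pasted together along any Borel set.

**LEMMA 4.1.** (a) *There is $\sigma>0$ with $(q_f\wedge q_g)(X)\ge\sigma$ for all $f,g\in\mathbf F$.*

(b) *If $u\in L^1(q_f)$ and $\Delta_fu=0$ $q_f$-a.e., then $u$ is constant $q_f$-a.e. If this hypothesis holds for every $f$, then $u$ is constant $\lambda$-a.e.*

(c) *If $u\in L_v^\infty$ and, for some $f$, $\Delta_fu\ge0$ outside a set on which $v$ is bounded, then $u$ is bounded above.*

*Proof.* (a) Let $\sigma_{fg}:=(q_f\wedge q_g)(X)$. Choose $B$ with $q_f(B^c)+q_g(B)=\sigma_{fg}$, and let $e\in\mathbf F$ equal $f$ on $B$ and $g$ on $B^c$. For $0\le u\le1$,
$$|q_f(Q_eu)-q_f(u)|=|q_f(Q_eu-Q_fu)|\le q_f(B^c).$$
Summing over $u=Q_e^i1_B$, $0\le i<n$, gives $|q_fQ_e^n(B)-q_f(B)|\le nq_f(B^c)$. Likewise $|q_gQ_e^n(B)-q_g(B)|\le nq_g(B)$. By (3) and (4), both $q_fQ_e^n(B)$ and $q_gQ_e^n(B)$ are within $kb_1\eta^n$ of $q_e(B)$. Therefore
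$$1-\sigma_{fg}=q_f(B)-q_g(B)\le n\sigma_{fg}+2kb_1\eta^n.$$
Choose $n$ with $2kb_1\eta^n\le1/2$, and take $\sigma:=1/(2n+2)$.

(b) The operator $Q_f$ is a contraction of $L^1(q_f)$, and bounded functions are dense there. So (3) gives $Q_f^nu\to q_f(u)$ in $L^1(q_f)$, which proves the first claim. By (a), the constant does not depend on $f$.

(c) Take $r>b_1$ such that $W:=\{v\le r\}$ contains the exceptional set. Then $q_f(W)>0$. The function $\varphi:=(u-\sup_Wu)^+$ vanishes on $W$ and satisfies $\varphi\le Q_f\varphi$. By (3), $\varphi\le q_f(\varphi)$. Integrating over $W^c$ gives $q_f(\varphi)\le q_f(W^c)q_f(\varphi)$. Thus $q_f(\varphi)=0$, and so $\varphi=0$. ■

**LEMMA 4.2.** *Let $c:\mathbf K\to\mathbb R$ be continuous in $a$, with $|c|\le\gamma v$ and $q_f(c_f)\ge0$ for all $f$. Then there is $h$ with*
$$c+\Delta h\ge0\ \text{ on }\mathbf K,\qquad \|h\|_v\le k\gamma/(1-\eta).$$

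*Proof.* Let $0<\beta<1$. Under Assumptions 3.1 and 3.2(a), discounted dynamic programming [7, §8.3] provides $V\in L_v^\infty$ and $f\in\mathbf F$ with
$$V=\min_a\{c+\beta QV\}=c_f+\beta Q_fV.$$
(The dynamic programming operator is a contraction for the weight $v+t$ when the constant $t$ is large.) Put $j:=q_f(c_f)\ge0$ and
$$h_\beta:=V-\frac j{1-\beta}=\sum_{n\ge0}\beta^n(Q_f^nc_f-j).$$
By (3), $\|h_\beta\|_v\le k\gamma/(1-\eta)$. Moreover, $h_\beta\le h_\beta+j\le c+\beta Qh_\beta$ on $\mathbf K$. Take $h:=\limsup_nh_{\beta_n}$ along a sequence $\beta_n\uparrow1$, and apply Fatou's lemma. ■

For a real function $u\in L^1(q_f)$, let $\operatorname{med}_fu$ be its least median under $q_f$, and put $\varepsilon_f(u):=q_f(|\Delta_fu|)$. The next lemma is a quantitative form of Lemma 4.1(b).

**LEMMA 4.3.** *There are constants $N_r$, for $r\ge1$, and $K_1$, independent of $f$, $g$ and $u$, such that:*

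(a) *$t\,q_f(v\le r,\ |u-\operatorname{med}_fu|>t)\le8N_r\,\varepsilon_f(u)$ for all $t>0$ and $u\in L^1(q_f)$.*

(b) *$|\operatorname{med}_fu-\operatorname{med}_gu|\le K_1(\varepsilon_f(u)+\varepsilon_g(u))$ for all $u\in L^1(q_f)\cap L^1(q_g)$.*

*Proof.* (a) Choose an integer $N=N_r\ge1$ with $kr\eta^N\le1/4$. Let $z$ be any median of $u$, and put $\varphi:=u-z-t$ and $U:=\{\varphi>0\}$. Since $q_f(|Q_f^N\varphi-\varphi|)\le N\varepsilon_f(u)$, invariance of $q_f$ gives
$$q_f(\varphi^+)=\int_U\varphi\,dq_f\le N\varepsilon_f(u)+q_f(\varphi^+)-\int_UQ_f^N(\varphi^-)\,dq_f .$$
If $v(x)\le r$, then (3) gives $Q_f^N(\varphi^-)(x)\ge t\,Q_f^N(x,\{u\le z\})\ge t/4$. Hence
$$t\,q_f(v\le r,\ u>z+t)\le4N\varepsilon_f(u).$$
Add the same bound for $-u$ and $-z$.

(b) Take $r:=2b_1/\sigma$, so that $(q_f\wedge q_g)(v\le r)\ge\sigma/2$. Suppose that $0<2t<|\operatorname{med}_fu-\operatorname{med}_gu|$. Every value of $u$ is then at distance more than $t$ from one of the two medians. By (a),
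$$t\sigma/2\le8N_r(\varepsilon_f(u)+\varepsilon_g(u)).$$
So $K_1:=32N_r/\sigma$ will do. ■

**LEMMA 4.4.** *Let $\mathcal M'$ be a model with $L'\doteq LS$, where $S$ is integrable. If each $Q'_f$ has at most one invariant p.m., then $\mathcal M'$ is equivalent to $\mathcal M$.*

*Proof.* For every set $B$,
$$\int\frac{\tau_f}{\tau'_f}\,(Q'_f1_B-1_B)\,dq_f=q_f(\Delta_fS1_B)=0.$$
Thus $(\tau_f/\tau'_f)\cdot q_f$ is invariant for $Q'_f$, and it is finite by (1) and (4). Its normalization is therefore $q'_f$, and (2) gives $p'_f=p_f$. ■

## 5. The models associated with a subinvariant kernel

In this section $R$ is a local kernel, $Y$ is the set in Definition 3.4, and
$$q_fR\le q_f\qquad\forall f\in\mathbf F.\tag{6}$$
The first lemma turns the averaged inequalities (6) into an inequality that holds at each state-action pair.

**LEMMA 5.1.** *There is a signed kernel $H$ such that $|H|1\in L_v^\infty$, the function $H1$ is bounded above, and*
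$$\Delta H1_B(x,a)\ge R(x,B)-1_{B\cap Y}(x)\tag{7}$$
*for all $(x,a)\in\mathbf K$ and all $B$.*

*Proof.* Put $c_B:=1_{B\cap Y}-R1_B$ and $\mu(B):=\Lambda(B\cap Y)+\Lambda R(B)$. The measure $\mu$ is finite because $R$ is local. The function $Qc_B$ on $\mathbf K$ is continuous in $a$, and $|Qc_B|\le\mu(B)v$ by Assumption 3.3. Also $q_f(Q_fc_B)=q_f(c_B)\ge0$ by (6).

Let $\mathcal G_B$ be the set of functions $g$ such that
$$Qc_B+\Delta g\ge0\ \text{ on }\mathbf K,\qquad |g|\le\frac{k}{1-\eta}\,\mu(B)\,v.\tag{8}$$
It is nonempty by Lemma 4.2. By Fatou's lemma it contains the upper limit of any sequence of its elements. If $B$ and $B'$ are disjoint, then $\mathcal G_B+\mathcal G_{B'}\subset\mathcal G_{B\cup B'}$.

We now select an element of $\mathcal G_B$ additively in $B$. Take successively finer finite partitions $\mathcal P_n$ of $X$ that generate the Borel sets, and let $\mathcal A$ be the algebra they generate. Choose $g_P\in\mathcal G_P$ for each cell $P$. For $B\in\mathcal A$ define
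$$\bar g_B:=\limsup_{n\to\infty}\sum_{P\in\mathcal P_n,\ P\subset B}g_P,\qquad G(\cdot,B):=\lim_{n\to\infty}\sum_{P\in\mathcal P_n,\ P\subset B}\bar g_P .$$
We have $\bar g_B\in\mathcal G_B$, and $\bar g_{B\cup B'}\le\bar g_B+\bar g_{B'}$ for disjoint sets. So the second sequence is nondecreasing once $B$ is a union of cells of $\mathcal P_n$. Its limit exists, belongs to $\mathcal G_B$, and is finitely additive in $B$.

By the bound in (8), each $G(x,\cdot)$ extends to a finite signed measure. By the monotone class theorem, $G$ is a signed kernel and $G(\cdot,B)\in\mathcal G_B$ for every Borel set $B$.

Set $H(x,B):=c_B(x)+G(x,B)$. Then $|H|1\in L_v^\infty$, and
$$\Delta H1_B=Qc_B-c_B+\Delta G1_B\ge-c_B,$$
which is (7). Taking $B=X$ shows that $\Delta(H1)\ge0$ off $Y$. Hence $H1$ is bounded above, by Lemma 4.1(c). ■

**LEMMA 5.2.** *There are two models equivalent to $\mathcal M$ whose generators satisfy (5).*

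*Proof.* Choose a constant $t_0\ge1+\sup(H1+R1)$. For $i=0,1$ put
$$\theta_i:=t_0-H1-iR1,\qquad S_i:=H+iR+\theta_iI .$$
Then $\theta_i\ge1$, $\theta_i\in L_v^\infty$ and $S_i1=t_0$. Thus $\Delta S_i$ has total mass zero. By (7), as measures,
$$\Delta S_i\ \ge\ (R-I)+i(QR-R)+(Q-\theta_iI)\ \ge\ Q-(1+\theta_i)I .$$
Let $w$ be a constant multiple of $v$ with $w\ge1+\theta_i$ for both $i$, and define
$$Q^{(i)}:=I+\frac{\Delta S_i}{w(x)},\qquad \tau^{(i)}:=\frac{\tau}{w(x)} .$$
Then $Q^{(i)}$ is a stochastic kernel with $Q^{(i)}\ge Q/w(x)$, and $\tau^{(i)}$ satisfies (1). The generator is $L^{(i)}=LS_i$, so (5) holds.

By Lemma 4.4, it remains to show that $Q_f^{(i)}$ has at most one invariant p.m. Let $\pi$ be one, and let $\pi(B)=0$. Then, for some $x$, we have $(Q_f^{(i)})^n(x,B)=0$ for all $n$. It follows that $Q_f^n(x,B)=0$ for all $n$, and so $q_f(B)=0$ by (3). Thus $q_f\ll\pi$, and no two invariant p.m.'s can be mutually singular. But if there were two distinct invariant p.m.'s, the positive and negative parts of their difference would be nonzero, invariant and mutually singular. ■

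**REMARK 5.3.** If $H$ is bounded, then $w$ can be taken constant, and the new holding times are bounded away from zero. This is the case when $v$ is bounded.

It can also be arranged when $X$ is countable and $R$ has a single nonzero entry $R(z,y)=\epsilon$, with $z\ne y$. Lemma 4.2 gives $h$ with $\Delta h\ge\epsilon1_{\{z\}}-1_{\{y\}}$. The function $\bar h:=\max(h,h(z))$ satisfies the same inequality and is bounded by Lemma 4.1(c). Take $H(x,\cdot):=\bar h(x)\delta_y$.

So, for bounded $v$ or countable $X$, the rigidity criterion is unchanged if the competing models are required to satisfy Assumption 3.1(c).

## 6. Proofs of the main results

*Proof of Theorem 3.5.* (a) Sufficiency is Lemma 4.4. Suppose now that $\mathcal M'$ is equivalent to $\mathcal M$. Put
$$\rho:=\tau/\tau',\qquad \Delta':=\tau L'=\rho\,(Q'-I).$$
By (1), $\rho\le\gamma v$ for a constant $\gamma$. Since $p'_f=p_f$, the finite measure $\rho_f\cdot q_f$ is invariant for $Q'_f$. Hence
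$$q_f\Delta'_f=0,\qquad q_f|\Delta'_f|\le2\gamma\,v\cdot q_f\qquad\forall f\in\mathbf F.\tag{9}$$

*Step 1: one kernel serves all policies.* If $|u|\le1$, then $\|\Delta'_fu\|_v\le2\gamma$ and $q_f(\Delta'_fu)=0$. By (3), the series
$$S_f:=-\sum_{n\ge0}Q_f^n\Delta'_f$$
converges in total variation at each $x$. Moreover, $|S_f|1\in L_v^\infty$ and $\Delta_fS_f=\Delta'_f$. By (9), if $\lambda(Z)=0$, then $|S_f|(x,Z)=0$ for $q_f$-a.e. $x$.

Let $\omega_f$ be $q_f\wedge q_{f_1}$ normalized to a p.m., which is possible by Lemma 4.1(a). Put
$$\tilde S_f(x,\cdot):=S_f(x,\cdot)-\omega_fS_f+\omega_fS_{f_1}.$$
Then $\Delta_f\tilde S_f=\Delta'_f$, $\tilde S_{f_1}=S_{f_1}$ and $\omega_f\tilde S_f=\omega_f\tilde S_{f_1}$. We claim that, for all $f$ and $g$,
$$\tilde S_f(x,\cdot)=\tilde S_g(x,\cdot)\quad\text{for }(q_f\wedge q_g)\text{-a.e. }x.\tag{10}$$

Fix a set $B$, and restrict $\mathcal M$ to the finite control sets $\{f(x),g(x),f_1(x)\}$. The restricted model satisfies Assumptions 3.1 and 3.2, and in it every cost is continuous in $a$. By (9), the cost $-\Delta'1_B$ has mean zero under each of its stationary policies. Lemma 4.2 gives $h\in L_v^\infty$ with
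$$\Delta_eh\ge\Delta'_e1_B\qquad\text{for }e\in\{f,g,f_1\}.$$
Both sides have $q_e$-integral zero, so they agree $q_e$-a.e. By Lemma 4.1(b), $h-\tilde S_e1_B$ equals a constant $t_e$, $q_e$-a.e. Integrating against $\omega_f$ and $\omega_g$ gives $t_f=t_{f_1}=t_g$. Letting $B$ run through a countable generating algebra proves (10).

Let $X_i$ be the set of points at which $i$ is the first index with $dq_{f_i}/d\lambda>0$. These sets cover $\lambda$-almost all of $X$. Put $S^*(x,\cdot):=\tilde S_{f_i}(x,\cdot)$ for $x\in X_i$, and $S^*(x,\cdot):=0$ elsewhere. On $X_i$ we have $q_f\ll q_f\wedge q_{f_i}$. So (10) gives $S^*=\tilde S_f$ $q_f$-a.e., for every $f$. Hence $S^*$ is integrable and, since $q_f$ is invariant,
$$Q_fS^*(x,\cdot)-S^*(x,\cdot)=\Delta'_f(x,\cdot)\quad\text{for }q_f\text{-a.e. }x.\tag{11}$$
The corresponding property of the kernels $S_f$ also gives
$$\lambda(Z)=0\ \Longrightarrow\ |S^*|(x,Z)=0\ \text{ for }\lambda\text{-a.e. }x.\tag{12}$$

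*Step 2: the singular part.* As the Borel σ-algebra is countably generated, the Lebesgue decomposition can be chosen measurably [10, Chapter 1, §5]:
$$S^*(x,dy)=s(x,y)\lambda(dy)+T(x,dy).$$
Here $s$ is real and jointly measurable, and $T$ is a signed kernel with $T(x,\cdot)\perp\lambda$.

Fix $f$. The set $\{d\lambda/d\Lambda=0\}$ is $q_f$-null, so it is $Q_f(x,\cdot)$-null for $q_f$-a.e. $x$. For such $x$, Assumption 3.3 gives $Q_f(x,\cdot)\ll\lambda$, and then (12) gives $Q_f|S^*|(x,\cdot)\ll\lambda$. Comparing singular parts in (11), we see that $-T(x,\cdot)$ is the singular part of $\Delta'_f(x,\cdot)$ for $q_f$-a.e. $x$. By (9),
$$q_f|T|\le2\gamma\,v\cdot q_f .\tag{13}$$

*Step 3: the density.* Write $s_y:=s(\cdot,y)$. For each $f$, Fubini's theorem gives $s_y\in L^1(q_f)$ for $\lambda$-a.e. $y$. Moreover, (11) becomes
$$\Delta_fs_y(x)\,\lambda(dy)=\Delta'_f(x,dy)-Q_fT(x,dy)+T(x,dy).$$
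Take total variations and integrate in $x$ against $q_f$. From (9) and (13) we get
$$\varepsilon_f(s_y)\le\xi_f(y):=6\gamma\,v(y)\,\frac{dq_f}{d\lambda}(y)\quad\text{for }\lambda\text{-a.e. }y.$$

The function $z_f(y):=\operatorname{med}_fs_y$ is measurable. By Lemma 4.3(b),
$$z_f-K_1\xi_f\le z_g+K_1\xi_g\quad\lambda\text{-a.e., for all }f,g.$$
Let $\ell$ be the $\lambda$-essential supremum of the family $\{z_f-K_1\xi_f:f\in\mathbf F\}$. Then
$$|\ell-z_f|\le K_1\xi_f\quad\lambda\text{-a.e., for every }f.\tag{14}$$
Since $|z_f(y)|\le2q_f(|s_y|)$ and $\lambda(\xi_f)\le6\gamma b_1$, we have $\ell\in L^1(\lambda)$. Take a finite-valued version of $\ell$.

For every $f$, $r\ge1$ and $t>0$, and for $\lambda$-a.e. $y$,
$$t\,q_f(v\le r,\ |s_y-\ell(y)|>t)\le(2K_1+16N_r)\,\xi_f(y).\tag{15}$$
This is trivial if $t\le2K_1\xi_f(y)$. Otherwise, by (14), the inequality $|s_y-\ell(y)|>t$ forces $|s_y-z_f(y)|>t/2$, and Lemma 4.3(a) applies.

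*Step 4: conclusion.* Define
$$S(x,dy):=(s(x,y)-\ell(y))\lambda(dy)+T(x,dy).$$
It differs from $S^*$ by a finite signed measure that does not depend on $x$. So $S$ is integrable, and $L'\doteq LS$ by (11).

Put $R_0:=|T|$ and, for $n\ge1$,
$$R_n(x,dy):=1_{\{v(x)\le n,\ |s(x,y)-\ell(y)|>1/n\}}\,\lambda(dy).$$
By (13) and (15), there are constants $C_n\ge1$, independent of $f$, with $q_fR_n\le C_n\,v\cdot q_f$. By (4), the kernel
$$R(x,dy):=\Big(\frac mM\Big)^2\frac1{v(y)}\sum_{n\ge0}\frac{R_n(x,dy)}{2^{n+1}C_n}$$
is subinvariant. By construction, $S(x,\cdot)\ll R(x,\cdot)$ for all $x$.

(b) By (4), the kernel $(m/M)^2R$ satisfies (6). Apply Lemma 5.2 to it, and multiply the holding times of both resulting models by $(m/M)^2$.

(c) Suppose that every subinvariant kernel is diagonal, and let $\mathcal M'$ be equivalent to $\mathcal M$. By (a), $L'\doteq L(\theta I)$ for a function $\theta$ that belongs to every $L^1(q_f)$. Applying both sides to the function $1$ gives $\Delta_f\theta=0$ $q_f$-a.e., for all $f$. By Lemma 4.1(b), $\theta$ is constant $\lambda$-a.e. Thus $\mathcal M$ is rigid.

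Conversely, let $R$ be subinvariant and not diagonal. The complement of the diagonal of $X\times X$ is a countable union of products of disjoint sets. Hence there are disjoint sets $E$ and $B$ with $\lambda(E)>0$ and $R(x,B)>0$ for all $x\in E$. After shrinking them, we may assume that $\Lambda(E\cup B)<\infty$ and that $v$ and $R1$ are bounded on $E\cup B$.

We may also assume that $\lambda(X\setminus(E\cup B))>0$. If this fails, the hypothesis on $\lambda$ lets us split $E$ or $B$ into two parts of positive measure. In the first case, discard one part. In the second, keep a part that $R(x,\cdot)$ charges for a non-null set of $x\in E$, and replace $E$ by that set.

The kernel $\bar R(x,\cdot):=1_E(x)R(x,\cdot\cap B)$ is local and subinvariant. If $\mathcal M$ were rigid, (b) would give $L(\bar R-(\bar R1)I)\doteq\kappa L$ for a constant $\kappa$. Apply both sides to $1_B$, noting that $\bar R1=0$ on $B$. By Lemma 4.1(b), the function $\bar R1_B-\kappa1_B$ would be constant $\lambda$-a.e. But it is positive on $E$ and zero on $X\setminus(E\cup B)$, a contradiction. ■

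*Proof of Corollary 3.6.* Assumption 3.3 holds with counting measure.

Let $x\in X_0$ and $a\in A(x)$, and choose $g$ with $q_g(x)>0$. By (3), $x$ is accessible from every state under $g$. This remains true for the policy $f$ obtained by changing $g(x)$ to $a$, so $q_f(x)>0$. Therefore $\doteq$ means equality at all $(x,a)$ with $x\in X_0$.

If $R$ is subinvariant and $R(x,y)>0$, then $p_f(x)R(x,y)\le p_f(y)$ for all $f$, so $x\preceq y$. Conversely, if $x\preceq y$, then a positive multiple of the matrix unit $E_{xy}$ is local and subinvariant. Now apply Theorem 3.5(a) and (c). ■

*Proof of Theorem 3.7.* (a) By Lemma 4.1(b), $Lu=0$ only for constant $u$. Let $\mathcal S$ be the space of matrices $S$ such that $S1$ is constant and $S(x,y)=0$ unless $x\preceq y$. A basis consists of $I$ and the matrices $E_{xy}-E_{xx}$ with $x\ne y$ and $x\preceq y$. Thus $\dim\mathcal S=1+n_1$.

By Corollary 3.6 and the identity $L'1=0$, the generator of every equivalent model lies in $L\mathcal S$. These generators include $L$, so by Theorem 3.5(b) they span $L\mathcal S$.

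The null space of $S\mapsto LS$ in $\mathcal S$ consists of the matrices with constant columns. Column $y$ can be a nonzero constant exactly when $x\preceq y$ for all $x$, that is, when $\inf_fp_f(y)>0$. So the null space has dimension $n_2$.

(b) Let $\mathcal M'$ be equivalent to $\mathcal M$. The functions $L1_{\{z\}}$ and $L'1_{\{z\}}$ on $\mathbf K$ belong to the range $\mathcal W$ of $L$, which has dimension $n-1$. Every $\psi\in\mathcal W$ satisfies $p_f(\psi_f)=0$ for all $f$.

Start with the family $\psi^z:=L1_{\{z\}}$, $z\in X$. In $n$ steps, replace its members one at a time by $(L+L')1_{\{z\}}$. In $n$ further steps, replace them one at a time by $L'1_{\{z\}}$. At each stage there is $L^\sharp\in\{L,L'\}$ such that
$$\psi^z(x,a)\ge L^\sharp1_{\{z\}}(x,a)\ge0\qquad\text{whenever }x\ne z.\tag{16}$$

Choose a finite set $\mathbf F_0$ of policies such that the supports of their laws $p_f$ cover $X$. At a given stage, put
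$$\Gamma(x,z):=\sum_{f\in\mathbf F_0}p_f(x)\,\psi^z(x,f(x)).$$
This matrix has nonnegative off-diagonal entries and zero column sums. It is irreducible by (16), because the support of $p_f$ is a communicating class for $L_f^\sharp$, and any two supports meet by Lemma 4.1(a). By the Perron–Frobenius theorem, its null space is spanned by a strictly positive vector.

The $n$ functions $\psi^z\in\mathcal W$ satisfy a nontrivial relation $\sum_z\zeta_z\psi^z=0$. Then $\Gamma\zeta=0$, so we may take $\zeta>0$. At the first and last stages take $\zeta\equiv1$.

The formula $\hat L1_{\{z\}}:=\zeta_z\psi^z$ therefore defines a bounded generator. It belongs to the model $(I+\epsilon\hat L,\epsilon)$ for a small constant $\epsilon>0$. Each $p_f$ is invariant for $\hat L_f$. It is the only invariant p.m., since by (16) each state in its support is accessible from every state. So this model is equivalent to $\mathcal M$.

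Finally, suppose that a step changes $\psi^y$. Then the generators before and after it satisfy $\hat L_{\rm new}1_{\{z\}}=w(z)\hat L_{\rm old}1_{\{z\}}$ for all $z\ne y$, with $w(z)>0$. Since $\hat L_{\rm new}1=0$,
$$\hat L_{\rm new}u=\sum_{z\ne y}(u(z)-u(y))\,\hat L_{\rm new}1_{\{z\}}=\hat L_{\rm old}\big(w\,(u-u(y))\big).\qquad■$$

## 7. Examples: a model on the circle and a replacement model

A rigid finite model is easy to write down. Take $n\ge3$ states, $A(x)=X$ and $\tau\equiv1$, and let $Q(\cdot\,|x,a)$ be uniform on $X\setminus\{a\}$. The constant policies show that no two distinct states are comparable, so Corollary 3.6 applies.

By contrast, a model with finitely many controls and $3\le n<\infty$ states is never rigid if all its policies are irreducible and aperiodic. In that case Theorem 3.7 gives the dimension $(n-1)^2$. The next example shows that on a continuous state space irreducibility does not prevent rigidity. It also shows that singular kernels cannot be omitted from Theorem 3.5(c).

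Let $X=A(x)=\mathbb R/\mathbb Z$ and $\tau\equiv1$. For $j=1,2$ put
$$Q(dy|x,a):=\big(1-\cos2\pi j(y-a)\big)\,dy .$$
Any two of these p.m.'s differ by at most $2/\pi<1$ on each set. Hence Assumptions 3.1–3.3 hold with $v\equiv1$. The density of every $p_f$ is a nonzero trigonometric polynomial, so every $p_f$ is equivalent to Lebesgue measure.

**PROPOSITION 7.1.** *Every subinvariant kernel $R(x,\cdot)$ is concentrated on $x+j^{-1}\mathbb Z$ for a.e. $x$. The model is rigid for $j=1$ and is not rigid for $j=2$.*

*Proof.* Divide the circle into $n$ equal arcs $B_i$ with centres $a_i$. Subinvariance for the constant policy $a_i$ gives
$$\int\big(1-\cos2\pi j(x-a_i)\big)R(x,B_i)\,dx\le\int_{B_i}\big(1-\cos2\pi j(y-a_i)\big)\,dy\le\frac{2\pi^2j^2}{n^3}.$$
Sum over $i$ and let $n\to\infty$. By Fatou's lemma,
$$\iint\big(1-\cos2\pi j(x-y)\big)R(x,dy)\,dx=0,$$
which is the first assertion. For $j=1$ it says that $R$ is diagonal. For $j=2$ every $p_f$ is invariant under the half-turn, so $R(x,\cdot):=\delta_{x+1/2}$ is subinvariant. Apply Theorem 3.5(c). ■

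The models of [9] lie at the opposite extreme. Inequality (27) there provides a nonzero measure $\nu_0$ with $p_f\ge\nu_0$ for all $f$, and so $R(x,\cdot):=\nu_0$ is subinvariant. If such a model satisfies Assumption 3.3 and the hypothesis of Theorem 3.5(c), it is never rigid.

We compute the dimension in a special case of the replacement model of [9, §7]. Each shock causes one unit of damage, and $X=\{0,\ldots,N\}$ with $N\ge1$. The survival probabilities satisfy $r(x)>0$ for $x\le N$, and $r(N+1)=0$. The planned replacement time $a$ ranges over an interval $[a_0,a_1]\subset(0,\infty)$. The time between shocks has a continuous distribution function $\Phi$ with $0<\Phi(a_1)<1$. Thus
$$Q(x+1|x,a)=\Phi(a)r(x+1)=1-Q(0|x,a),\qquad \tau(x,a)=\int_0^a(1-\Phi(t))\,dt.$$

**PROPOSITION 7.2.** *The generators of the models equivalent to this one span a space of dimension $N^2$ if $\Phi(a_0)>0$, and of dimension $N(N+1)/2$ if $\Phi(a_0)=0$.*

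*Proof.* We have $Q(0|x,a)\ge1-\Phi(a_1)>0$ and $a_0(1-\Phi(a_1))\le\tau\le a_1$. So Assumptions 3.1 and 3.2 hold with $v\equiv1$. The invariant p.m.'s satisfy
$$q_f(x+1)=\Phi(f(x))\,r(x+1)\,q_f(x).$$
The constant policy $a_1$ shows that $X_0=X$, and the recursion shows that $x\preceq y$ whenever $y\le x$.

If $\Phi(a_0)>0$, then all the probabilities $p_f(x)$ are bounded away from zero. Hence $n_1=N(N+1)$ and $n_2=N+1$.

If $\Phi(a_0)=0$, then a policy that uses $a_1$ below $x$ and $a_0$ at $x$ charges $x$ but no state $y>x$. Hence $n_1=N(N+1)/2$ and $n_2=1$.

In both cases Theorem 3.7(a) gives the stated dimension. ■

## References

[1] M. Akian and S. Gaubert, *Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial*, arXiv:1310.4953 (2013).

[2] N. Batra, *From optimal actions to world models: identifiability of transition kernels in discounted MDPs*, arXiv:2608.07301 (2026).

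[3] A. Federgruen, P. J. Schweitzer and H. C. Tijms, *Denumerable undiscounted semi-Markov decision processes with unbounded rewards*, Math. Oper. Res. 8 (1983), 298–313.

[4] A. Federgruen and H. C. Tijms, *The optimality equation in average cost denumerable state semi-Markov decision problems. Recurrence conditions and algorithms*, J. Appl. Probab. 15 (1978), 356–373.

[5] E. A. Feinberg and J. Huang, *On the reduction of total-cost and average-cost MDPs to discounted MDPs*, Naval Res. Logist. 66 (2019), 38–56.

[6] P. R. Halmos and L. J. Savage, *Application of the Radon–Nikodym theorem to the theory of sufficient statistics*, Ann. Math. Statist. 20 (1949), 225–241.

[7] O. Hernández-Lerma and J. B. Lasserre, *Further Topics on Discrete-Time Markov Control Processes*, Springer, New York, 1999.

[8] Y. Liu and S. H. Q. Li, *Linear occupancy homomorphisms for discounted Markov decision processes*, arXiv:2610.07441 (2026).

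[9] F. Luque-Vásquez and O. Hernández-Lerma, *Semi-Markov control models with average costs*, Appl. Math. (Warsaw) 26 (1999), 315–331.

[10] D. Revuz, *Markov Chains*, 2nd ed., North-Holland, Amsterdam, 1984.

[11] P. J. Schweitzer, *Iterative solution of the functional equations of undiscounted Markov renewal programming*, J. Math. Anal. Appl. 34 (1971), 495–501.

[12] A. F. Veinott, Jr., *Discrete dynamic programming with sensitive discount optimality criteria*, Ann. Math. Statist. 40 (1969), 1635–1660.

[13] H. Whitney, *2-isomorphic graphs*, Amer. J. Math. 55 (1933), 245–254.
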